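# Tapered rank weights let concentration steps approach the global optimum for high-dimensional elliptical data

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum weighted covariance determinant estimator is computed by concentration steps from random starts, without a guarantee that these come close to the minimum. We determine when they do, for non-increasing, piecewise Lipschitz weight functions and elliptical data whose dimension $p$ is proportional to the sample size $n$. We assume that the squared Mahalanobis distances, divided by $p$, follow a continuous law with compact support in $(0,\infty)$. The algorithm attains the global minimum up to a factor $1+o(1)$ for all such laws if and only if the weight function is continuous. For Lipschitz weights we also bound the number of intermediate outliers that survive from an arbitrary start, provided that a small gap separates their distances from those of the regular observations. At the normal model with $p^{13/9}(\log p)^{1/9}\ll n\ll p^{3/2}$, the algorithm is consistent in operator norm with Lipschitz weights and inconsistent with zero-one weights.

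**Keywords** Robust estimation · concentration steps · high dimensions · outlier detection

## 1 Introduction

A few atypical observations can ruin the sample mean and covariance matrix, and with them every multivariate method built on these estimates. A standard remedy is the minimum covariance determinant (MCD) estimator of Rousseeuw (1984), which keeps the $k$ observations whose covariance matrix has the smallest determinant. Following the rank-based regression estimators of Hössjer (1994), Roelant et al. (2009) replaced this zero-one rule by weights that depend on the ranks of the Mahalanobis distances. Their minimum weighted covariance determinant (MWCD) estimator was designed to reveal intermediate outliers, which lie only a little farther out than the regular observations. It has the breakdown point of the MCD and a similar efficiency. The evidence that it detects more outliers is empirical.

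Both estimators are computed with the concentration steps (C-steps) of Rousseeuw and Van Driessen (1999), and Roelant et al. (2009) point out that the result need not be a minimizer. Exact computation of the MCD is NP-hard when the dimension varies (Bernholt and Fischer 2004). Its classical asymptotic theory (Butler et al. 1993; Cator and Lopuhaä 2012) concerns the exact minimizer in fixed dimension, and such theory need not apply to the output of an algorithm (Hawkins and Olive 2002). Poor local minima in high dimensions have motivated better starting values (Hubert et al. 2012; Zhang et al. 2024; Heng et al. 2024). Kalina and Tichavský (2022) studied a regularized MWCD with several weight functions. We know of no result showing that the choice of the rank weights decides whether C-steps succeed.

In this paper we show that it does. We leave the algorithm unchanged and consider non-increasing weights that taper off to zero without a jump.

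1. Let $p$ be proportional to $n$. Among piecewise Lipschitz weight functions, exactly the continuous ones lead the algorithm asymptotically to the global minimum at every elliptical model with a continuous, compactly supported radial law (Theorem 2). The MCD and the decreasing weight function of Roelant et al. (2009) do not qualify.
2. In the same regime, let normal data be contaminated by outliers whose covariance matrix is inflated by a bounded factor $\theta$, and whose number does not exceed the number trimmed. Tapered C-steps from *any* start reject almost all of them once $\theta-1\ge C(\log p/p)^{1/3}$. The MCD algorithm does no better than chance whenever $\theta\to1$ (Theorem 3 and Corollary 2).
3. For normal data with $p^{13/9}(\log p)^{1/9}\ll n\ll p^{3/2}$, tapering turns an inconsistent algorithm into a consistent one (Corollary 1).

The obstacle is that an observation with a high weight reduces its own distance. For the MCD this effect is familiar from Hardin and Rocke (2005). At a jump of the weight function it creates a barrier that few observations cross. Without a jump, a barrier can only be formed by a long run of observations arranged in the wrong order. We show that a random start contains no such run, and that the C-steps nearly sort the data before they can build one.

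Section 2 introduces the estimator and the model, and Section 3 analyzes a single C-step. Section 4 treats random starts and Section 5 arbitrary starts. Section 6 specializes the results to normal data and Section 7 concludes. All proofs are in the Appendix.

## 2 The estimator

Let $x_1,\dots,x_n\in\mathbb R^p$, and let $a_n(1)\ge\dots\ge a_n(n)\ge0$ be weights with sum $n$, of which $k$ are positive. The MWCD estimator minimizes
$$D_n(m,V)=\frac1n\sum_{i=1}^n a_n(R_i)\,(x_i-m)^TV^{-1}(x_i-m)$$
over $m\in\mathbb R^p$ and positive definite $V$ with $\det V=1$. Here $R_i$ is the rank of the $i$th distance.

Let $\mathcal W$ be the set of all permutations of the vector of weights. For $w\in\mathcal W$ put
$$\hat\mu_w=\frac1n\sum_i w_ix_i,\qquad \hat\Sigma_w=\frac1n\sum_i w_i(x_i-\hat\mu_w)(x_i-\hat\mu_w)^T,$$
and $d_i^2(w)=(x_i-\hat\mu_w)^T\hat\Sigma_w^{-1}(x_i-\hat\mu_w)$. Since the weights are non-increasing, $\min D_n=p\min_{w\in\mathcal W}(\det\hat\Sigma_w)^{1/p}$. We write $\hat w$ for a minimizing vector.

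Throughout, $p\to\infty$, and $c_0\in(0,1)$ and $K\ge1$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on $c_0$ and $K$, unless stated otherwise. We abbreviate "with probability tending to one" by w.h.p. The following conditions are assumed in all results.

**Condition A:** $n\le p^{2-c_0}$, $a_n(1)\le K$, and at least $p+c_0n$ weights are at least $c_0$.

**Condition B:** $x_i=\mu+\Sigma^{1/2}r_iu_i$, where the $u_i$ are independent and uniform on the sphere of radius $\sqrt p$, and the $r_i>0$ are fixed numbers with $1/K\le r_i^2\le K$.

The true squared Mahalanobis distance of $x_i$ is thus $pr_i^2$. Random radii that are independent of the $u_i$ are handled by conditioning. This covers normal samples and normal samples with scale contamination. In Section 5 we also allow the outliers to be shifted.

**Definition 1** The weights are *tapered* if $a_n(i)-a_n(i+1)\le K/n$ for all $i<n$. They have a *jump* at $j$ if $a_n(j)-a_n(j+1)\ge c_0$.

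The weights $a_n(i)\propto(k+1-i)_+$ are tapered. Tapering does not affect the breakdown point, which depends on the weights only through $k$ (Roelant et al. 2009, Proposition 3). The MCD and the estimator MWCD↓ of that paper both have a jump at $k$.

Let $R_i^*$ be the rank of $r_i$. The *ideal weights* $w_i^*=a_n(R_i^*)$ are those we would assign if $\mu$ and $\Sigma$ were known. We measure the quality of $w\in\mathcal W$ by
$$\Delta(w)=\frac1n\sum_i(w_i-w_i^*)\,r_i^2\ \ge 0 .$$
Finally we write
$$\rho=\frac pn,\qquad \nu=\sqrt{\frac{\log n}{n}},\qquad s=\max_i r_i^2-\min_i r_i^2,\qquad \bar s=\min_t\frac1n\sum_i|r_i^2-t| .$$
Note that $\nu=o(\rho)$ and $\Delta(w)\le K\bar s$.

## 3 Algorithm

A C-step replaces $w^t$ by $w_i^{t+1}=a_n(R_i^{t+1})$, where $R^{t+1}$ is the rank vector of the $d_i^2(w^t)$. The determinant never increases, and the iteration reaches a fixed point after finitely many steps (Roelant et al. 2009, Proposition 2).

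A *random start* draws a subset $J$ of size $p+1$. It takes for $R^1$ the ranks of the distances based on the mean and covariance matrix of this subset, and sets $w^1_i=a_n(R_i^1)$. The members of $J$ have equal distances. Ties are broken by a random order, which is drawn once.

By *the algorithm* we mean any procedure that draws a fixed number of random starts and reports the fixed point $\tilde w$ reached from one of them. This includes the procedure of Roelant et al. (2009). The reported value of $D_n$ is $\tilde D_n=p(\det\hat\Sigma_{\tilde w})^{1/p}$.

Our first result describes all possible C-steps at once. Put $g_i=-1/r_i^2$, which increases with $r_i$.

**Proposition 1** *W.h.p. the following holds for all $w\in\mathcal W$. There is a $\lambda_w\in[c\rho,C\rho]$ such that the scores $y_i=-n\lambda_w/(1+d_i^2(w))$, which have the same ranks as the distances, satisfy*
$$y_i=g_i-\lambda_ww_i+e_i,\qquad \#\{i:|e_i|>\zeta\}\le \frac{C\log n}{\zeta^2}\quad\text{for all }0<\zeta\le\rho. \tag{1}$$

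The term $-\lambda_ww_i$ is the amount by which an observation masks itself. Leave-one-out approximations of this kind are standard for fixed weights (Silverstein and Bai 1995) and for monotone M-estimators (Couillet et al. 2015). We need them uniformly in $w$ and with few exceptional indices. They also imply that $\Delta$ controls the objective function.

**Proposition 2** *W.h.p., for all $w\in\mathcal W$,*
$$c\,\Delta(w)-C\nu\le\frac1p\log\frac{\det\hat\Sigma_w}{\det\hat\Sigma_{w^*}}\le C\Delta(w)+C\nu .$$
*In particular, $\Delta(\hat w)\le C\nu$.*

So the exact estimator is close to ideal whether or not the weights have a jump.

## 4 Convergence from a random start

Tapering does not by itself remove the bad fixed points of the recursion described by (1). Even if all $e_i$ vanish, the $k$ closest observations can remain in exactly the reverse order. This happens when their consecutive $g$-values differ by less than $\lambda_w(a_n(i)-a_n(i+1))$. The next theorem shows that a random start avoids such configurations.

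**Theorem 1** *Let the weights be tapered, and let $\beta=\beta_n$ satisfy $C(n\log n/p^2)^{1/5}\le\beta\le c$. Then w.h.p. the C-steps from a random start satisfy*
$$\Delta(w^t)\le C\big(\rho\sqrt\beta+s\beta\big)\qquad\text{for all }t\ge33/\beta^2 .$$
*The same bound holds for $\Delta(\tilde w)$ and for $\log(\tilde D_n/\min D_n)$.*

With $\beta$ fixed, this shows that a relative error $\varepsilon$ in the objective function is reached in $O(\varepsilon^{-4})$ steps, independently of the dimension. A jump has the opposite effect when the radii vary on a scale below $\rho$.

**Proposition 3** *Let the weights have a jump at $j$, and let $H^t=\{i:R_i^t\le j\}$.*

*(a) W.h.p., for every initial ranking,*
$$\sum_{t\ge1}|H^{t+1}\triangle H^t|\le Cn(\bar s+\nu)/\rho .$$

*(b) Suppose that $s\to0$ and $\bar s=o(\rho)$, and use a random start. Then for any non-random set $O$ of indices,*
$$\sup_t\big|\,|O\cap H^t|-|O|\,j/n\,\big|=o_P(n).$$

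Together these results characterize the weight functions for which the algorithm works.

**Theorem 2** *Let $0<\alpha\le1/2$ and $p/n\to\gamma\in(0,1-\alpha)$. Let $h$ be non-increasing on $[0,1]$, piecewise Lipschitz with finitely many pieces, positive on $(0,1-\alpha)$ and zero on $(1-\alpha,1]$. Take $a_n(i)\propto h(i/(n+1))$. Let the $r_i^2$ be independent draws from a continuous law $F$ with compact support in $(0,\infty)$.*

*(a) If $h$ is continuous on $(0,1)$, then for every such $F$, in probability,*
$$\frac{\tilde D_n}{\min D_n}\to1,\qquad\frac1n\sum_i|\tilde w_i-\hat w_i|\to0,\qquad\frac1n\sum_i|\tilde w_i-w_i^*|\to0 .$$

*(b) Otherwise there are such a law $F$ and a $\delta>0$ for which, w.h.p., $\tilde D_n\ge(1+\delta)\min D_n$ and $\sum_i|\tilde w_i-\hat w_i|\ge\delta n$.*

The range of $\gamma$ is essentially the largest possible, since $\hat\Sigma_w$ is singular when $p\ge k$. Roelant et al. (2009) assume that $h(1-\alpha)>0$, which places their non-increasing trimmed weight functions in case (b).

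## 5 Intermediate outliers

If the outliers are separated from the other observations by a gap, the start no longer matters. Let $O$ be a set of at most $n-k$ outliers, and call the other observations regular. We extend Condition B to
$$x_i=\mu+\Sigma^{1/2}(r_iu_i+\delta_i).$$
Here $\delta_i=0$ for regular observations, and the shifts of the outliers are arbitrary vectors in a fixed subspace of dimension at most $K$. If shifts are present, we require at least $p+c_0n+|O|$ weights to be at least $c_0$.

**Theorem 3** *Let the weights be tapered, and suppose that*
$$\min_{i\in O}r_i^2-\max_{i\notin O}r_i^2\ \ge\ \eta,\qquad\text{where}\quad C\Big(\frac{p\log n}{n^2}\Big)^{1/3}\le\eta\le\rho .$$
*Then w.h.p. every fixed point of the C-step gives positive weight to at most $C\eta^{-2}\log n=o(n)$ outliers.*

For $p$ proportional to $n$ and a fixed gap, however small, only $O(\log n)$ outliers survive. This holds even if the initial subset consists entirely of outliers. In contrast, with a jump at $k$, no shifts and $\bar s=o(\rho)$, Proposition 3(a) shows that all but $o(n)$ of the outliers that start with a positive weight keep a positive weight.

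## 6 Examples

In this section $k/n\to1-\alpha\in[1/2,1)$, and $\|\cdot\|$ is the operator norm.

### 6.1 Normal data

**Corollary 1** *Let the $x_i$ be a sample from $N_p(\mu,\Sigma)$.*

*(a) If the weights are tapered and $n^9/(p^{13}\log p)\to\infty$, then in probability*
$$|\Sigma^{-1/2}(\hat\mu_{\tilde w}-\mu)|+\|\Sigma^{-1/2}\hat\Sigma_{\tilde w}\Sigma^{-1/2}-I\|\to0 .$$

*(b) Take the MCD weights, and let $n/p\to\infty$ and $n/p^{3/2}\to0$. For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $p$, the condition number of $\Sigma^{-1/2}\hat\Sigma_{\tilde w}\Sigma^{-1/2}$ exceeds $1+\delta$ with probability at least $1-\varepsilon$.*

The failure in (b) concerns the shape, so no consistency factor can repair it.

### 6.2 Contaminated normal data

Let the regular observations follow $N_p(\mu,\Sigma)$. Let a fixed proportion $\epsilon\in(0,\alpha)$ of outliers follow $N_p(\mu+\Sigma^{1/2}\delta_i,\theta\Sigma)$, with $1<\theta\le K$ and shifts as in Section 5. The dispersed outliers in the simulations of Roelant et al. (2009) are of this form.

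**Corollary 2** *(a) If the weights are tapered and*
$$\theta-1\ge C\max\Big\{\Big(\frac{\log n}{p}\Big)^{1/2},\Big(\frac{p\log n}{n^2}\Big)^{1/3}\Big\},$$
*then w.h.p. every fixed point gives weight zero to all but a vanishing proportion of the outliers.*

*(b) Suppose that the weights have a jump at $k$, that there are no shifts, and that $n=o(p^{3/2})$ and $\theta-1=o(p/n)$. Then the algorithm gives weight zero to a proportion $\alpha+o_P(1)$ of the outliers, as random trimming would.*

For $n\ge p^{5/4}$ the first term in (a) dominates. The condition is then optimal up to the factor $\sqrt{\log n}$, because even the true distances do not separate the two groups when $\theta-1=O(p^{-1/2})$.

## 7 Conclusion

Rank weights were proposed for statistical reasons, but in high dimensions they also decide whether C-steps work. Replacing the zero-one weights by $(k+1-i)_+$ leaves the breakdown point and the order of the cost of a step unchanged. In the models studied here it removes the barrier at the trimming point.

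Our guarantees are asymptotic, and we do not claim that the exact minimizer is found. They require uniformly distributed directions and bounded radii, and they do not cover increasing weights or concentrated clusters of outliers. Theorem 3 bounds the number of surviving outliers, not the bias that they cause. We have not shown that the exponents $1/5$, $1/3$ and $13/9$ are sharp. In particular, we do not know whether Corollary 1(a) holds as soon as $n/p\to\infty$.

## Appendix

By affine equivariance we take $\mu=0$ and $\Sigma=I$. Write $u_i=\sqrt p\,\xi_i/|\xi_i|$ with independent $\xi_i\sim N_p(0,I)$, and let $\Xi$ be the matrix with rows $\xi_i^T$. Then $r_iu_i=\sigma_i\xi_i$ with $\sigma_i^2=pr_i^2/|\xi_i|^2$. Put $z_i=(1,x_i^T)^T$ and $T_w=\frac1n\sum_iw_iz_iz_i^T$, so that
$$\det T_w=\det\hat\Sigma_w,\qquad z_i^TT_w^{-1}z_i=1+d_i^2(w).$$
There are no shifts until the proof of Theorem 3. We use standard facts on Gaussian matrices, nets, Gaussian isoperimetry and VC classes, for which see Vershynin (2018).

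**Lemma 1** *W.h.p. the following hold.*

*(a) $\|\Xi\|\le3\sqrt n$, and $p/2\le|\xi_i|^2\le2p$ for all $i$.*

*(b) The Gram matrix of the matrices $(u_iu_i^T-I)/p$, for the trace inner product, has all its eigenvalues in $[1/2,2]$.*

*(c) $\sum_{i\in A}\xi_i\xi_i^T\succeq cnI$ whenever $|A|\ge p+c_0n/2$.*

*(d) $\sum_{i\in A}z_iz_i^T\succeq cnI$ for the same sets $A$, and $\sum_{i\le n}z_iz_i^T\preceq CnI$.*

**Proof** Part (a) is standard. It gives $1/(2K)\le\sigma_i^2\le2K$ and hence the upper bound in (d).

Let $\Theta_{ij}=(u_i^Tu_j/p)^2$. Lemma 2.1 of Bandeira et al. (2024) states that, with probability at least $1-n^{-1}-2e^{-cn}$,
$$\|\Theta-(1-1/p)I-\mathbf 1\mathbf 1^T/p\|\le C\big(1/p+\sqrt n/p+n/p^2\big).$$
The Gram matrix in (b) is $\Theta-\mathbf 1\mathbf 1^T/p$ and $n=o(p^2)$, so (b) follows.

For (d), let $e=(e_0,e')$ be a unit vector. We claim that $P(|e^Tz_i|\le t)\le Ct$ for all $t>0$. If $|e'|\ge1/2$, the density of $e'^Tx_i$ is bounded. Otherwise $|e_0|>1/2$, and we use that a symmetric unimodal density is at most 2 outside $(-1/4,1/4)$. Hence $E\exp(-(e^Tz_i)^2/t^2)\le Ct$.

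Let $C_1\sqrt n$ be the bound just obtained for the norm of the matrix with rows $z_i^T$. Markov's inequality gives
$$P\Big(\sum_{i\in A}(e^Tz_i)^2\le4C_1^2t^2n\Big)\le e^{4C_1^2n}(Ct)^{|A|}.$$
Summing over all $A$ and over a $t$-net with at most $(3/t)^{p+1}$ points gives at most $C^nt^{c_0n/2-1}$. This tends to zero for a small constant $t$. Passing from the net to the sphere yields (d) with $c=C_1^2t^2$. The same argument proves (c). ∎

Let $\mathcal V$ be the set of $v\in[0,2K^2]^n$ with at least $p+c_0n$ entries of size at least $c_0/(4K)$. For $v\in\mathcal V$ define
$$S=\frac1n\sum_iv_i\xi_i\xi_i^T,\quad\kappa=\operatorname{tr}S^{-1},\quad q_i=\xi_i^TS^{-1}\xi_i,\quad f_i(t)=\frac{t}{1+v_it/n},\quad\varphi_i=f_i\Big(\frac{\kappa|\xi_i|^2}{p}\Big).$$

**Lemma 2** *W.h.p., for all $v\in\mathcal V$, we have $cp\le\kappa\le Cp$ and $\sum_i(q_i-\varphi_i)^2\le Cp^2\log n$.*

**Proof** Let $G$ be the set of matrices $\Xi$ that satisfy Lemma 1(a)–(c). On $G$, the eigenvalues of $S$ and of $S_i=S-v_i\xi_i\xi_i^T/n$ lie in $[c,C]$. This gives the bounds on $\kappa$. Let $M$ and $M_i$ be the traceless parts of $S^{-1}$ and $S_i^{-1}$.

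*A typical set.* Fix $v$, with mean $\bar v$. By Bernstein's inequality and a net, w.h.p. $\|S-\bar vI\|\le C\sqrt\rho$. On $G$ this gives $\|M\|\le C\sqrt\rho$. The matrix $S_i^{-1}-S^{-1}$ has rank at most one and norm at most $C\rho$, so also $\|M_i\|_F\le Cp/\sqrt n$.

By the Sherman–Morrison formula, $q_i=f_i(\xi_i^TS_i^{-1}\xi_i)$. Since $f_i$ is 1-Lipschitz,
$$|q_i-\varphi_i|\le|\xi_i^TM_i\xi_i|+C\rho .$$
Now $M_i$ is independent of $\xi_i$, and $E[(\xi_i^TM_i\xi_i)^2\mid M_i]=2\|M_i\|_F^2$. By Markov's inequality, the set
$$G_v=G\cap\{\|M\|\le C\sqrt\rho,\ |q-\varphi|\le Cp\}$$
therefore has probability at least $1/2$.

*Comparison with the typical set.* Let $\Xi\in G$ and $\Xi'\in G_v$, with $t=\|\Xi-\Xi'\|_F$. Put $\psi_i(x)=x-f_i(x)$ and $\ell_i=\kappa|\xi_i|^2/p$, so that $q_i-\varphi_i=\xi_i^TM\xi_i+\psi_i(\ell_i)$. The values at $\Xi$ and $\Xi'$ differ by
$$\xi_i^T(M-M')\xi_i+(\xi_i-\xi_i')^TM'(\xi_i+\xi_i')+\big(\psi_i(\ell_i)-\psi_i(\ell_i')\big).$$
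We have $\|S^{-1}-S'^{-1}\|_F\le C\|S-S'\|_F\le Ct/\sqrt n$. Each of the three terms, viewed as a vector indexed by $i$, has norm at most $Cpt/\sqrt n$.

- For the first, $M-M'$ is traceless, so Lemma 1(b) gives the bound $Cp\|M-M'\|_F$.
- The second is bounded by $C\|M'\|\sqrt p\,t$.
- For the third, $|\kappa-\kappa'|\le C\sqrt\rho\,t$ gives $|\ell-\ell'|\le C\sqrt p\,t$, and $\psi_i$ is $C\rho$-Lipschitz on $[0,Cp]$.

Hence $|q-\varphi|\le Cp(1+t/\sqrt n)$ at $\Xi$.

*Union bound.* By Gaussian isoperimetry, $\Xi$ is within distance $t$ of $G_v$ with probability at least $1-e^{-t^2/2}$. Take $t=C\sqrt{n\log n}$ and sum over a $1/n$-net of $\mathcal V$ in the maximum norm, which has at most $(Cn)^n$ points. On $G$, moving $v$ to a nearest net point changes each $q_i$ and $\varphi_i$ by at most $C\rho$. ∎

**Proof of Proposition 1** Apply Lemma 2 with $v_i=w_i\sigma_i^2$, and put $\lambda_w=\kappa/n$. Then $S$ is the lower right block of $T_w$. By block inversion, $T_w^{-1}=(0\oplus S^{-1})+L$, where $L$ has rank one and $0\preceq L\preceq T_w^{-1}$. By Lemma 1(d),
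$$1+d_i^2(w)=\sigma_i^2q_i+z_i^TLz_i,\qquad\sum_iz_i^TLz_i\le Cn. \tag{2}$$
Moreover $cp\le\sigma_i^2\varphi_i\le Cp$ and $-\kappa/(\sigma_i^2\varphi_i)=g_i-\lambda_ww_i$. Thus $|e_i|\le\zeta$ unless $|q_i-\varphi_i|$ or $z_i^TLz_i$ exceeds $c\zeta p$. The number of such indices is at most $C\zeta^{-2}\log n+Cn/(\zeta p)$. For $\zeta\le\rho$ the second term is at most $C\zeta^{-2}$. ∎

**Proof of Proposition 2** For $w$ on a segment between two points of $\mathcal W$, the vector $v_i=w_i\sigma_i^2$ still lies in $\mathcal V$. Write $S_w$ and $\kappa_w$ for the corresponding $S$ and $\kappa$, and define
$$\Phi(w)=\min_{x>0}\Big\{\sum_i\log(1+w_ir_i^2x/n)-p\log x\Big\}.$$
The minimizer $x_w$ is the unique solution of
$$\Lambda(x):=\sum_i\frac{w_ir_i^2x}{n+w_ir_i^2x}=p .$$
Condition A gives $cp\le x_w\le Cp$, and $\Lambda'\ge c$ on $[0,Cp]$. Since $\sum_iv_iq_i/n=p$ and $\sum_iv_i\varphi_i/n=\Lambda(\kappa_w)$, Lemma 2 yields $|\kappa_w-x_w|\le Cp\nu$.

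The partial derivatives of $\log\det S_w$ and $\Phi(w)$ with respect to $w_i$ are $\sigma_i^2q_i/n$ and $r_i^2x_w/(n+w_ir_i^2x_w)$. By Lemma 2, the two gradients differ by at most $Cp\nu$ in the $\ell^1$ norm. By Lemma 1(d), $\log\det T_w=\log\det S_w+O(1)$, and $p\nu\ge1$. Integrating along the segment gives
$$\log\det\hat\Sigma_w-\log\det\hat\Sigma_{w^*}=\Phi(w)-\Phi(w^*)+O(p\nu).$$

Let $H_x(a,t)=\log(1+atx/n)$. The difference $\Phi(w)-\Phi(w^*)$ lies between the values of
$$\sum_i\big[H_x(w_i,r_i^2)-H_x(w_i^*,r_i^2)\big]$$
at $x=x_w$ and at $x=x_{w^*}$. For both, the mixed second derivative of $H_x$ lies in $[c\rho,C\rho]$.

Transform the ranking behind $w$ into $R^*$ by exchanging neighbours that are in the wrong order. Each exchange lowers the sum of the $H_x$ by between $c\rho$ and $C\rho$ times the amount by which it lowers $\sum_iw_ir_i^2$. Hence $cp\Delta(w)\le\Phi(w)-\Phi(w^*)\le Cp\Delta(w)$. ∎

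We next study the random start. Call non-empty index sets $A_1,\dots,A_N$ a *reversed chain* if $R^1_i<R^1_j$ and $r_i>r_j$ whenever $i\in A_l$, $j\in A_m$ and $l<m$. Part (a) below is a block version of the classical fact that a random permutation has no long decreasing subsequence (see Hammersley 1972).

**Lemma 3** *For a random start the following hold.*

*(a) There is an $\omega=O_P(p^{-1/2})$ such that every reversed chain satisfies $\min_l|A_l|\le n(2/N^2+\omega)$.*

*(b) All but $o_P(n)$ of the observations outside $J$ are ranked after $J$.*

*(c) If $s\to0$, there is a uniformly distributed ranking $R^\circ$ such that $R^1$ and $R^\circ$ order only $o_P(n^2)$ pairs differently.*

**Proof** Let $X$ be the $(p+1)\times p$ matrix of the observations in $J$. The barycentric coordinates of a point $x$ with respect to these observations have the form $b_0+Bx$, and its squared distance is $(p+1)|b_0+Bx|^2-1$. If $n_0$ is a unit vector with $X^Tn_0=0$ and $B_0=X(X^TX)^{-1}$, then
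$$b_0=n_0/(\mathbf 1^Tn_0),\qquad B=B_0-b_0\mathbf 1^TB_0 .$$
We claim that
$$|b_0|=O_P(1),\qquad 1/\|B\|=O_P(p^{-1/2}),\qquad\|B\|_F=O_P(p^{1/2}). \tag{3}$$

Write $X=\operatorname{diag}(\sigma_i)\Xi_J$, where w.h.p. the $\sigma_i$ are bounded above and below. The kernel of $\Xi_J^T$ is a uniformly distributed line, so the largest entry of $n_0$ in absolute value is $o_P(1)$. The law of $X$ is invariant under sign changes of its rows. Conditionally on the rows up to sign, $|\mathbf 1^Tn_0|$ is therefore the absolute value of an asymptotically standard normal Rademacher sum. This proves the first claim.

The matrix $W=\Xi_J^T\Xi_J$ has density proportional to $e^{-\operatorname{tr}W/2}$ on the positive definite cone. Hence $P(W\succ tI)=e^{-pt/2}$. Since $b_0$ is orthogonal to the range of $B_0$, we get $\|B\|^2\ge\|B_0\|^2\ge c\|W^{-1}\|$, which proves the second claim.

For an independent standard normal vector $y$, the variable $y^TW^{-1}y$ is distributed as $|y|^2/\chi_2^2$, which is $O_P(p)$. Given $W$, it exceeds $\frac12\operatorname{tr}W^{-1}$ with probability at least $1/12$, by the Paley–Zygmund inequality. Thus $\|B_0\|_F^2\le C\operatorname{tr}W^{-1}=O_P(p)$. The average of $|\mathbf 1^TB_0|^2$ over the row signs equals $\|B_0\|_F^2$, and (3) follows.

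Now condition on $J$ and $X$. Let $e$ be a leading right singular vector of $B$, and put
$$f(r,u)=|b_0+rBu|^2,\qquad\mathcal U=\{u:|Bu|>\sqrt K(|b_0|+1)\}.$$
For $u\in\mathcal U$ and $r\ge K^{-1/2}$, the function $f(r,u)$ exceeds 1 and increases in $r$. Since $|Bu|\ge\|B\|\,|e^Tu|$, (3) shows that only $O_P(np^{-1/2})$ indices $i\notin J$ have $u_i\notin\mathcal U$. The members of $J$ have $f=1$, which proves (b).

For a reversed chain, let $\varrho_l$ be the smallest radius in $A_l$ and $\tau_l$ the largest value of $f(r_i,u_i)$ in $A_l$. The sets
$$E_0=\emptyset,\qquad E_l=\{u\in\mathcal U:f(\varrho_l,u)\le\tau_l\}$$
increase with $l$. Almost surely no tie involves an observation outside $J$. So for $i\in A_l\setminus J$ with $u_i\in\mathcal U$, monotonicity in $r$ gives $u_i\in E_l\setminus E_{l-1}$.

Generate the random order within $J$ by independent uniform labels on $[0,1]$. The labels of the sets $A_l\cap J$ lie in disjoint intervals $I_l$. Let $n_l$ be the number of radii in the interval spanned by the radii of $A_l$, so that $\sum_ln_l\le n$.

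Each $E_l$ is the intersection of $\mathcal U$ with a half-plane in the variables $(|Bu|^2,b_0^TBu)$. All sets involved thus belong to classes of bounded VC dimension. Consequently, uniformly over all chains and all $l$,
$$|A_l|\le n_l\pi_l+n\omega,\qquad\pi_l=P(u\in E_l\setminus E_{l-1})+|I_l|,$$
with $\omega=O_P(p^{-1/2})$. Since $\sum_l\pi_l\le2$, we have $\sum_l\sqrt{n_l\pi_l}\le\sqrt{2n}$. Hence $\min_ln_l\pi_l\le2n/N^2$, which proves (a).

For (c), let $R^\circ$ list $J$ first, in its random order, and then the other observations in increasing order of
$$Z_i=|B\xi_i|^2/\|B\|^2=(e^T\xi_i)^2+Y_i. \tag{4}$$
This ranking is uniformly distributed. Given $X$, the variable $Y_i\ge0$ is independent of $e^T\xi_i$, and its mean is $O_P(1)$ by (3). So $Z_i$ is tight, and it falls in any interval of length $t$ with conditional probability at most $C\sqrt t$.

If $s\to0$, then $\max_i|\sigma_i/r_1-1|=o_P(1)$. By (3), $f(r_i,u_i)/(r_1\|B\|)^2=Z_i+o_P(1)$, uniformly in $i\notin J$. Each pair outside $J$ is therefore ordered differently by the two rankings with probability $o(1)$. Together with (b), this proves (c). ∎

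**Proof of Theorem 1** Let $\bar\lambda=C\rho$ be the upper bound on $\lambda_w$ in Proposition 1. Put
$$b=4\lfloor\beta n/4\rfloor,\qquad\zeta=3K\bar\lambda\beta,\qquad T=\lceil8n^2/b^2\rceil,\qquad N=\lceil5/\sqrt\beta\,\rceil .$$
For large $p$ we have $b\ge\beta n/2$, $\zeta\le\rho$ and $T\le33/\beta^2$.

Call an observation *good* if its error in (1) is at most $\zeta$ in absolute value at each of $w^1,\dots,w^T$. The number of other observations is at most
$$CT\zeta^{-2}\log n\le C\beta^{-4}\rho^{-2}\log n\le b,$$
by the lower bound on $\beta$.

*Step 1: no inversions are created.* Consider good $i,j$ with $g_i>g_j+2\zeta$. Call this pair *inverted* at time $t$ if $R_i^t<R_j^t$. If it is not inverted at time $t\le T$, then $w_j^t\ge w_i^t$, and (1) gives $y_i>y_j$. So it is not inverted at time $t+1$ either.

Each pair is thus corrected at most once during the first $T$ steps. Hence we can fix a $t\le T$ such that fewer than $b^2/16$ pairs are corrected between times $t$ and $t+1$.

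*Step 2: descents at time $t$ are gradual.* List the good observations in the order $R^t$ and cut the list into blocks of size $b$, discarding the remainder. If $i$ is in block $l$ and $j$ in block $l+1$, their ranks differ by at most $3b$. As the weights are tapered, $\lambda_{w^t}(w_i^t-w_j^t)\le\zeta$. By (1), the pair is corrected in the next step whenever $g_i>g_j+3\zeta$.

Let $Q_l^-$ and $Q_l^+$ be the $(b/4)$th smallest and the $(b/4)$th largest value of $g$ in block $l$. Then
$$Q_l^+\le Q_{l+1}^-+3\zeta, \tag{5}$$
since otherwise $b^2/16$ pairs would be corrected.

Similarly, an observation $i$ in an interior block $l$ belongs to at least $b/4$ corrected pairs if it violates one of the inequalities
$$Q_{l-1}^+-3\zeta\le g_i\le Q_{l+1}^-+3\zeta. \tag{6}$$
Over all blocks together, each of these inequalities is therefore violated by fewer than $b/4$ observations.

*Step 3: there is no long descent.* We claim that
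$$Q_m^-\ge Q_l^--6N\zeta\qquad\text{for all }l\le m. \tag{7}$$
Suppose that this fails for some $l<m$. For $j=1,\dots,N$ put $c_j=Q_l^--6(j-1)\zeta$, and let $l_j+1$ be the first block after $l$ with $Q^-<c_j$. By (5),
$$c_j\le Q_{l_j}^-\le Q_{l_j}^+<c_j+3\zeta .$$
So block $l_j$ contains a set $A_j$ of at least $b/2$ observations with $g\in[c_j,c_j+3\zeta)$. These intervals descend with gaps of $3\zeta$, and $l_1<\dots<l_N$.

Any two observations from different sets $A_j$ are thus inverted at time $t$. By Step 1 they were already inverted at time 1. Hence $A_1,\dots,A_N$ is a reversed chain, and Lemma 3(a) gives
$$\beta/4\le2\beta/25+\omega .$$
This is w.h.p. false, because $\beta\ge p^{-1/5}$. So (7) holds.

*Step 4: conclusion.* Let $i$ be in block $l$ and $j$ in block $m\ge l+2$, and let both satisfy (6). By (6) and (7),
$$g_i-g_j\le(6N+6)\zeta\le C\rho\sqrt\beta .$$
This covers all but $C\beta n^2$ of the pairs with $R_i^t<R_j^t$. Sorting by exchanges of neighbours, and using again that the weights are tapered, we obtain
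$$\Delta(w^t)\le\frac K{n^2}\sum_{R_i^t<R_j^t}(r_i^2-r_j^2)_+\le C(\rho\sqrt\beta+s\beta).$$
Later steps do not increase the determinant, and $\nu\le\rho\sqrt\beta$. Proposition 2 therefore extends the bound to all later times, and gives the bound on $\log(\tilde D_n/\min D_n)$. The result holds for each of the finitely many starts, and hence for $\tilde w$. ∎

**Proof of Proposition 3** Let $v=w^{t+1}-w^t$ and $E=T_{w^{t+1}}-T_{w^t}$. By the rearrangement inequality,
$$\operatorname{tr}(T_{w^t}^{-1}E)=\frac1n\sum_iv_id_i^2(w^t)\le0 .$$
All matrices on the segment between $T_{w^t}$ and $T_{w^{t+1}}$ have norm at most $C$. Taylor's formula thus gives
$$\log\det T_{w^{t+1}}\le\log\det T_{w^t}-c\|E\|_F^2 .$$
Lemma 1(b), applied to the traceless part of the lower right block of $E$, gives $\|E\|_F^2\ge c\rho^2|v|^2$. By Proposition 2, the total decrease of the log-determinant is at most $Cp(\bar s+\nu)$. Therefore
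$$\sum_{t\ge1}|w^{t+1}-w^t|^2\le Cn(\bar s+\nu)/\rho .$$
Each entry into or exit from $H^t$ contributes at least $c_0^2$ to the left side. This proves (a).

Under the assumptions of (b), it follows that $\sup_t|H^t\triangle H^1|=o_P(n)$. Let $H^\circ$ consist of the first $j$ observations in $R^\circ$. The rankings $R^1$ and $R^\circ$ order at least $|H^1\setminus H^\circ|^2$ pairs differently, so $|H^1\triangle H^\circ|=o_P(n)$ by Lemma 3(c). Since $H^\circ$ is a uniformly distributed subset of size $j$, (b) follows. ∎

**Proof of Theorem 2** We first relate $\Delta$ to the weights. Let $\mathcal N(t)$ be the largest proportion of the $r_i^2$ in an interval of length $2t$. Let $H_j$ and $H_j^*$ consist of the first $j$ observations in the rankings behind $w$ and $w^*$. Then
$$\sum_{H_j}r_i^2-\sum_{H_j^*}r_i^2=\sum_{H_j\triangle H_j^*}|r_i^2-r_{(j)}^2|\ge t\big(|H_j\triangle H_j^*|-n\mathcal N(t)\big).$$
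Multiplying by $a_n(j)-a_n(j+1)$ and summing over $j$ gives
$$\frac1n\sum_i|w_i-w_i^*|\le\frac{\Delta(w)}t+K\mathcal N(t). \tag{8}$$
Conditions A and B hold with constants depending on $h$, $\gamma$ and the support of $F$. Since $F$ is continuous, (8) and the Glivenko–Cantelli theorem show that $\Delta(w)\to0$ implies $\frac1n\sum_i|w_i-w_i^*|\to0$. By Proposition 2 this applies to $\hat w$.

If $h$ is continuous, it is Lipschitz and the weights are tapered. Theorem 1 with $\beta\to0$ then proves (a).

Otherwise the weights have a jump at some $j$ with $j/n\to u_0\in(0,1)$. Let $F$ be uniform on $[1,1+s_0]$ with $s_0\le1$. The constants do not depend on $s_0$.

The first $\min(j,p+1)$ members of $J$ form a uniformly distributed subset. By Lemma 3(b), all but $o_P(n)$ of them have $R_i^1\le j$. Hence w.h.p. at least $c_1n$ observations satisfy $R_i^1\le j<R_i^*$, where $c_1=(1-u_0)\min(u_0,\gamma)/2$.

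By Proposition 3(a), for small $s_0$ at least half of these keep a rank of at most $j$ forever. They have $\tilde w_i-w_i^*\ge c_0$. Since $\hat w$ is close to $w^*$, this proves the claim about the weights. By (8), $\Delta(\tilde w)$ is bounded away from zero, and Proposition 2 gives the claim about $\tilde D_n$. ∎

**Proof of Theorem 3** Put $\zeta=\eta/(4K^2)$. We first show that for each $w\in\mathcal W$, apart from at most $m=C\eta^{-2}\log n$ exceptional indices,
$$y_i\ge g_i-\lambda_ww_i-\zeta\quad(i\in O),\qquad y_i\le g_i-\lambda_ww_i+\zeta\quad(i\notin O). \tag{9}$$
Without shifts this follows from Proposition 1.

With shifts, project the data on the orthogonal complement of the subspace that contains them. Its dimension is $p'\ge p-K$. The projected observations are $\sigma_i\xi_i'$ with standard normal $\xi_i'$, and w.h.p.
$$\sigma_i^2|\xi_i'|^2/p'=r_i^2+O(\log n/p)=r_i^2+o(\eta)$$
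uniformly in $i$. Repeat the proof of Proposition 1 with Lemma 2 in dimension $p'$.

The matrix $L$ now has rank at most $K+1$. At least $p+c_0n$ regular observations have weight at least $c_0$, so $T_w\succeq cI$ by Lemma 1(d), and $\operatorname{tr}L\le C$. The bound in (2) thus holds for the sum over the regular observations. For the outliers we only need $z_i^TLz_i\ge0$. This proves (9).

Now let $w$ be a fixed point. Suppose that a non-exceptional outlier $i$ is ranked before a non-exceptional regular observation $j$. Choose such a pair with the smallest difference in rank. Then all observations between them are exceptional, so $w_i-w_j\le K(m+1)/n$. Since $y_i\le y_j$, (9) gives
$$\frac\eta{K^2}\le g_i-g_j\le\frac{C\rho\log n}{n\eta^2}+\frac\eta{2K^2}.$$
This contradicts the lower bound on $\eta$ if the constant in that bound is large enough.

So all non-exceptional regular observations precede all non-exceptional outliers. There are at least $k$ regular observations. Hence the first $k$ ranks contain at most $m$ outliers. Finally, $m\le Cn(n\log n/p^2)^{1/3}=o(n)$. ∎

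**Proof of Corollary 1** Here the $pr_i^2$ are independent $\chi_p^2$ variables. W.h.p. $\max_i|r_i^2-1|\le C\sqrt{\log n/p}$ and $\bar s\le Cp^{-1/2}$. The empirical law of $\sqrt{p/2}\,(r_i^2-1)$ tends to $N(0,1)$.

In both parts $n/p\to\infty$. A union bound on the norms of Gaussian submatrices shows that w.h.p.
$$\Big\|\sum_{i\in A}z_iz_i^T\Big\|\le C\big(p+|A|\log(en/|A|)\big)\quad\text{for all non-empty }A.$$
Separating the indices with small and large $|w_i-w_i'|$, we deduce for $w,w'\in\mathcal W$ that
$$\sum_i|w_i-w_i'|=o_P(n)\quad\text{implies}\quad\|T_w-T_{w'}\|=o_P(1). \tag{10}$$

(a) Take the smallest $\beta$ allowed in Theorem 1. The assumption on $n$ says that $\rho\sqrt\beta=o(p^{-1/2})$, and also $s\beta=o_P(p^{-1/2})$. Apply (8) with $t=\varepsilon p^{-1/2}$ and let $\varepsilon\downarrow0$. This gives $\sum_i|\tilde w_i-w_i^*|=o_P(n)$.

Given the radii, $w^*$ is non-random and $\max_i|\sigma_i-1|=o_P(1)$. Bernstein's inequality and a net then give $\|T_{w^*}-I\|=o_P(1)$. Now (10) proves (a).

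(b) By the proof of Proposition 3(b) and by (10), we may replace the final subset by $H^\circ$ with $j=k$. Use the notation of (4), condition on $J$ and $X$, and let $q$ be the $k/n$ quantile of $Z_i$. Put $\tau=\sqrt{(q-Y_i)_+}$, and let $\phi$ be the standard normal density. By the law of large numbers,
$$\frac1k\sum_{i\in H^\circ}(e^Tx_i)^2=1-\frac{2n}k\,E[\tau\phi(\tau)]+o_P(1).$$
Here $\tau\le\sqrt q=O_P(1)$. Moreover $k/n=P(|e^T\xi_i|\le\tau)\le P(\tau\ge t)+t$ for all $t>0$. Hence $E[\tau\phi(\tau)]$ is bounded away from zero in probability.

The smallest eigenvalue of $\hat\Sigma_{\tilde w}$ is therefore bounded in probability by a constant below one. Since $\operatorname{tr}\hat\Sigma_{\tilde w}/p\to1$, this proves (b). ∎

**Proof of Corollary 2** W.h.p. each $r_i^2$ lies within $C\sqrt{\log n/p}$ of $1$ for regular observations, and of $\theta$ for outliers. Condition on the radii. Part (a) is Theorem 3 with $\eta=\min\{(\theta-1)/2,\rho\}$. In (b) we have $s\to0$ and $\bar s\le C(\theta-1+p^{-1/2})=o(\rho)$, so Proposition 3(b) applies with $j=k$. ∎
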